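# ON THE NUMBER OF NIKAIDO-ISODA SUBPROBLEMS NEEDED TO SOLVE SMOOTH, STRONGLY MONOTONE GENERALIZED NASH EQUILIBRIUM PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many methods for generalized Nash equilibrium problems see the game only through maximizers of the (regularized) Nikaido-Isoda-function. We ask how many such maximizers, taken at feasible points, are needed to locate the normalized equilibrium. We assume a strongly monotone pseudo-gradient, smooth payoff functions that are strongly convex in the player's own variables, and a Slater-type condition, with all constants controlled by a number $\kappa$. For $n$ variables, at most $d$ variables per player and $m$ linear joint constraints, $(n\kappa)^{O(d+m)}+O(n^2\log(1/\varepsilon))$ maximizers suffice for accuracy $\varepsilon$. This count, which ignores all other work, is polynomial for any number of players if $d$ and $m$ are bounded. Neither restriction can be dropped. For every $h\ge2$, we construct two families of games with $n,\kappa\le h^{O(1)}$ on which every randomized algorithm needs more than $2^h$ evaluations. The first has two players and no joint constraints, and the algorithm receives exact best responses. The second has one variable per player. It remains hard if the algorithm also receives values and gradients of the optimization reformulations, for all regularization parameters in $[0,1]$.

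**Key Words:** Normalized Nash equilibria, joint constraints, Nikaido-Isoda-function, best responses, strong monotonicity, query complexity.

## 1 Introduction

We study games with $N$ players, where player $\nu$ chooses $x^\nu\in\mathbb R^{n_\nu}$ in order to minimize a payoff function $\theta_\nu(x^\nu,x^{-\nu})$. Put $n:=n_1+\dots+n_N$ and $d:=\max_\nu n_\nu$. The vector $x=(x^1,\dots,x^N)$ has to lie in

$$X:=\{x\in Y\mid Ax\in C\},\qquad Y:=Y_1\times\dots\times Y_N. \tag{1}$$

Here the sets $Y_\nu\subseteq\mathbb R^{n_\nu}$ are compact and convex, $A=(A_1,\dots,A_N)\in\mathbb R^{m\times n}$, and $C\subseteq\mathbb R^m$ is closed and convex. This covers $m$ joint linear equations or inequalities. The case $m=0$ is the standard Nash equilibrium problem.

For $\alpha\ge0$, the Nikaido-Isoda subproblem at $x$ is

$$\hat V_\alpha(x):=\max_{y\in X}\ \sum_{\nu=1}^N\Big[\theta_\nu(x)-\theta_\nu(y^\nu,x^{-\nu})-\frac\alpha2\|x^\nu-y^\nu\|^2\Big], \tag{2}$$

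see [16, 8]. In our setting it has a unique maximizer $\hat y_\alpha(x)$. For $m=0$, the vector $\hat y_0(x)$ consists of the players' best responses. The fixed points of $\hat y_\alpha$ are the *normalized Nash equilibria*. They are also the solutions of the variational inequality on $X$ for the pseudo-gradient $F:=(\nabla_{x^\nu}\theta_\nu)_{\nu=1}^N$, see [4, 18].

Relaxation methods [19, 13] move from $x$ towards $\hat y_0(x)$. Von Heusinger and Kanzow [8] proposed to minimize $\hat V_\alpha$ over $X$, or $\hat V_\alpha-\hat V_\beta$ over $\mathbb R^n$. The guarantees for these approaches use special hypotheses, such as weak convexity-concavity in [19] and Assumption 3.6 in [8], see also [9]. For quadratic payoffs, the latter is a positive definiteness condition. In general, it compares gradients of different players at different points.

By contrast, a method that evaluates $F$ needs only Lipschitz continuity and strong monotonicity. This raises the question whether strong monotonicity is also enough for some method based on (2). We show that, for smooth games and evaluations at feasible points, the answer depends on $d$ and $m$.

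Section 2 specifies the class of games. Section 3 shows that polynomially many evaluations of $\hat y_\alpha$ suffice if $d$ and $m$ are bounded, however many players there are. Section 4 constructs a strongly monotone mapping whose zero is hard to find from directions that form an acute angle with it. Section 5 turns this mapping into two families of games. For $N=2$, $m=0$, at least $2^{n^{c'}}$ best responses can be necessary, where $c'>0$ is an absolute constant. For $d=1$ and unrestricted $m$, the same bound holds for evaluations of $\hat y_\alpha$, $\hat V_\alpha$ and $\nabla\hat V_\alpha$ with $\alpha\in[0,1]$. Both families can be solved with polynomially many evaluations of $F$.

Particular dynamics based on best responses or their proximal versions are studied in [12, 21, 22]. Our lower bounds concern all algorithms. Exponential bounds of this kind are known for Brouwer fixed points [10] and for nonconvex-nonconcave min-max problems [1], which are not monotone.

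We borrow several ideas. Releasing the players one at a time is in the spirit of variable dimension algorithms [14]. Cutting planes in a space of unknown objectives are used in inverse optimization [6]. Chains of hidden directions go back to [15], and we use the randomized form from [20, 3]. In these works, the dimension exceeds the length of the chain. We need a dimension that is polylogarithmic in this length, and we obtain it from soft thresholding and almost orthogonal vectors, both familiar from sparse recovery.

Throughout, $\|\cdot\|$ is the Euclidean norm or the induced norm of a multilinear map. We write $\mathbb B$ for the closed unit ball, $e_i$ for the coordinate vectors, $N_X$ for the normal cone and $P_X$ for the projection. The symbol $x^{<k}$ collects the blocks $x^\nu$ with $\nu<k$. All constants hidden in $O(\cdot)$ are absolute.

## 2 The Class of Games and Some Basic Estimates

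A single number $\kappa\ge1$ will control all the data.

**Definition 2.1** *A game is called $\kappa$-regular if the following conditions hold.*

*(R1) $\operatorname{diam}Y\le\kappa$, $\|A\|\le\kappa$, and $\kappa^{-1}\mathbb B\subseteq AY-C$.*

*(R2) Each $\theta_\nu$ is of class $C^3$. At all points $(y^\nu,x^{-\nu})$ with $x,y\in X$, its derivatives of orders one to three have norm at most $\kappa$, and $\nabla^2_{x^\nu x^\nu}\theta_\nu\succeq\kappa^{-1}I$.*

*(R3) $(F(x)-F(x'))^T(x-x')\ge\kappa^{-1}\|x-x'\|^2$ for all $x,x'\in X$.*

Such a game has exactly one normalized equilibrium $x^*$. The projection method finds it to accuracy $\varepsilon$ with $O(N\kappa^4\log(2\kappa/\varepsilon))$ evaluations of $F$, see [5, Section 12.1].

Our algorithms know $\kappa$ and the data in (1), but not the payoff functions. They choose points $x\in X$ adaptively and are told $\hat y_\alpha(x)$. Each such step is an *evaluation*, and only evaluations are counted.

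In this section and the next, we fix $\alpha\in[0,\kappa]$ and put

$$E(x,y):=\kappa\Big[\big(\nabla_{x^\nu}\theta_\nu(y^\nu,x^{-\nu})\big)_{\nu=1}^N+\alpha(y-x)\Big],\qquad L:=10n\kappa^3.$$

On $X\times X$, the map $E$ and its first two derivatives are bounded by $L$. The maps $E(x,\cdot)$ and $x\mapsto E(x,x)=\kappa F(x)$ are strongly monotone on $X$ with modulus one. Moreover,

$$y=\hat y_\alpha(x)\iff -E(x,y)\in N_X(y). \tag{3}$$

**Lemma 2.2** *Consider a $\kappa$-regular game and $x,x'\in X$. Then:*

*(a) $\|\hat y_\alpha(x)-\hat y_\alpha(x')\|\le L\|x-x'\|$.*

*(b) $\|x-x^*\|\le2L\|x-\hat y_\alpha(x)\|$.*

*(c) If $\tilde E,\tilde y$ are the counterparts of $E,\hat y_\alpha$ for a second $\kappa$-regular game on $X$, and $y=\hat y_\alpha(x)$, then $\|\tilde y(x)-y\|\le\|\tilde E(x,y)-E(x,y)\|$.*

**Proof.** Let $y=\hat y_\alpha(x)$ and $y'=\hat y_\alpha(x')$. By (3),

$$\|y-y'\|^2\le(E(x,y)-E(x,y'))^T(y-y')\le(E(x',y')-E(x,y'))^T(y-y').$$

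This gives (a), and the same argument gives (c). Furthermore,

$$\|y-x^*\|^2\le E(y,y)^T(y-x^*)\le(E(y,y)-E(x,y))^T(y-x^*).$$

Hence $\|y-x^*\|\le L\|x-y\|$, which implies (b). □

**Lemma 2.3** *If $-v\in N_X(y)$, then $-v-A^T\lambda\in N_Y(y)$ for some $\lambda\in\mathbb R^m$ with $\|\lambda\|\le\kappa^2\|v\|$.*

**Proof.** By (R1) and [17, Theorems 23.8 and 23.9], the inclusion holds for some $\lambda\in N_C(Ay)$. If $\lambda\ne0$, write $-\lambda/(\kappa\|\lambda\|)=Az-c$ with $z\in Y$ and $c\in C$. Then

$$\|\lambda\|/\kappa=\lambda^T(c-Az)\le\lambda^TA(y-z)\le v^T(z-y)\le\kappa\|v\|.\qquad\square$$

## 3 An Upper Bound

The method of this section keeps a model of the unknown game and tests it along a homotopy. A failed test yields a cutting plane for the local data of the model. We will see that these cuts are only needed near a set described by $d+2m$ parameters.

A *model* is a $\kappa$-regular game on $X$ that reproduces all evaluations made so far. By (3), the models form a convex set of payoff tuples, which contains the true game. If $\bar y=\hat y_\alpha(\bar x)$ has been evaluated, the *jet* of a model at $\bar x$ is $(\tilde E(\bar x,\bar y),\tilde E'(\bar x,\bar y))$, regarded as a vector in $\mathbb R^{n+2n^2}$. It depends affinely on the payoffs and has norm at most $2nL$.

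Let $V\subseteq\mathbb R^D$ be nonempty, bounded and convex, and let $V^\eta$ be its open $\eta$-neighbourhood. We call $v\in V$ *$\eta$-central* if its distance from the centroid of $V^\eta$ is less than $\eta$. Such a point exists because the centroid lies in $V^\eta$.

**Lemma 3.1** *Let $V_0\supseteq\dots\supseteq V_J$ be nonempty convex subsets of $R\mathbb B\subseteq\mathbb R^D$, and let $0<\eta\le R$. Suppose that each $V_j$ with $j<J$ has an $\eta$-central point at distance at least $2\eta$ from $V_{j+1}$. Then $J\le3D\ln(2R/\eta)$.*

**Proof.** The convex set $V_{j+1}^\eta$ misses the centroid of $V_j^\eta$. A half-space bounded by a hyperplane through the centroid of a convex body contains at most the fraction $1-1/e$ of its volume [7]. Hence $\eta^D\le(1-1/e)^J(2R)^D$. □

The *discrepancy* of a model at $x$ is $\|\tilde y(x)-\hat y_\alpha(x)\|$. It is $2L$-Lipschitz in $x$, and one evaluation determines it.

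**Lemma 3.2** *Let $\bar x$ have been evaluated, let $\|x-\bar x\|\le\rho\le1/(2L)$, and let $\delta\ge8L^3\rho^2$. Suppose that a model has discrepancy greater than $\delta$ at $x$. Then its jet at $\bar x$ differs by more than $\delta/4$ from that of every model which remains after the evaluation at $x$.*

**Proof.** By Lemma 2.2 (a), the point $(x,\hat y_\alpha(x))$ is within distance $2L\rho\le1$ of $(\bar x,\bar y)$. Let the two jets differ by $\zeta$. Lemma 2.2 (c) and Taylor's formula give $\delta<2\zeta+L(2L\rho)^2\le2\zeta+\delta/2$. □

We now fix $x^0\in X$ and put $\delta:=L^{-9}$ and $\rho:=22L\delta$. Since $L\ge10$, these numbers satisfy the conditions of Lemma 3.2. For $t\in[0,N]$ and $y\in X$, let $t_\nu:=\min\{1,\max\{0,t-\nu+1\}\}$ and

$$\Pi_t(y):=\operatorname*{argmin}_{z\in X}\ \sum_{\nu=1}^Nt_\nu\|z^\nu-y^\nu\|^2+\frac{\delta^2}{\kappa^2}\|z-x^0\|^2.$$

This map is continuous in $(t,y)$, and $\Pi_0\equiv x^0$.

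**Lemma 3.3** *Let $k\in\{1,\dots,N\}$, $t\in[k-1,k]$ and $x=\Pi_t(y)$. Then $\|x^{<k}-y^{<k}\|\le\delta$, and $\|x-y\|\le\delta$ if $t=N$. Moreover, there is a $w\in\mathbb R^m$ with*

$$\|w\|\le L^2/\delta^2,\qquad x^\nu=P_{Y_\nu}(x^{0,\nu}-A_\nu^Tw)\quad\forall\nu>k. \tag{4}$$

**Proof.** Comparison with $z=y$ gives $\sum_\nu t_\nu\|x^\nu-y^\nu\|^2\le\delta^2$. The optimality condition is $-v\in N_X(x)$, where

$$v^\nu:=x^\nu-x^{0,\nu}+(\kappa/\delta)^2t_\nu(x^\nu-y^\nu).$$

We have $\|v\|\le2\kappa^3/\delta^2$, and $t_\nu=0$ for $\nu>k$. Hence Lemma 2.3 gives (4). □

Let $S$ be the set of all $x\in X$ for which there are $k$ and $w$ satisfying (4) and $\|x^{<k}-\hat y_\alpha^{<k}(x)\|\le3\delta$. This set depends on the true game and is not known to the algorithm.

**Lemma 3.4** *A subset of $S$ whose points have mutual distances greater than $\rho$ has at most $L^{O(d+m)}$ elements.*

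**Proof.** For $x\in S$, let $y=\hat y_\alpha(x)$. Lemma 2.3 gives a $\lambda$ with $\|\lambda\|\le L^2$ and $-E(x,y)-A^T\lambda\in N_Y(y)$. Label $x$ by $(k,x^k,w,\lambda)$. The labels can be divided into $L^{O(d+m)}$ classes, in each of which $k$ is constant and the other three entries vary by at most $\delta/\kappa$.

It suffices to show that two points $x,x'$ of one class satisfy $\Delta:=\|x-x'\|\le\rho$. We may assume $\Delta\ge6\delta$. Let $u$ agree with $y-y'$ in the blocks $\nu<k$ and vanish in the others. The definition of $S$ and (4) give

$$\|u\|\le\Delta+6\delta\le2\Delta,\qquad\|x-x'-u\|\le8\delta.$$

Monotonicity of the maps $N_{Y_\nu}$, $\nu<k$, yields

$$(E(x,y)-E(x',y'))^Tu\le\|A\|\,\|\lambda-\lambda'\|\,\|u\|\le\delta\|u\|.$$

The $\nu$th block of $E(x,\cdot)$ depends only on $y^\nu$. Therefore $\|E^{<k}(x,y)-E^{<k}(x,x)\|\le3L\delta$, and likewise for $x'$. Consequently,

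$$\Delta^2\le(E(x,x)-E(x',x'))^T(x-x')\le7L\delta\|u\|+8L\delta\Delta\le22L\delta\Delta.\qquad\square$$

We also need Browder's theorem [2]: if $X$ is compact and convex and $f:[0,N]\times X\to X$ is continuous, then $\{(t,x)\mid f(t,x)=x\}$ has a connected subset that meets both $t=0$ and $t=N$.

**Theorem 3.5** *Let $\alpha\in[0,\kappa]$ and $\varepsilon\in(0,1)$. There is a deterministic algorithm which, for every $\kappa$-regular game on $X$, finds a point $x$ with $\|x-x^*\|\le\varepsilon$ using at most*

$$(2n\kappa)^{O(d+m)}+O\big(n^2\log(1/\varepsilon)\big)$$

*evaluations of $\hat y_\alpha$ at points of $X$.*

**Proof.** *Phase 1.* Evaluate $\hat y_\alpha(x^0)$ and start with an empty list of *centres*. In each round, choose a model whose tuple of jets at the centres is $(\delta/8)$-central among those of all models. If the list is empty, choose any model.

Apply Browder's theorem to $(t,x)\mapsto\Pi_t(\tilde y(x))$, and let $\Gamma\subseteq X$ be the projection of the resulting connected set. By Lemma 3.3, it contains $x^0$ and a point $x^e$ with $\|x^e-\tilde y(x^e)\|\le\delta$. If the discrepancy at $x^e$ is at most $\delta$, then $\|x^e-\hat y_\alpha(x^e)\|\le2\delta$, and Phase 1 ends.

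Otherwise, join $x^0$ to $x^e$ by a chain in $\Gamma$ with steps of length at most $\delta/(2L)$ and as few points as possible. Nonconsecutive points are more than $\delta/(2L)$ apart, so the chain has $L^{O(n)}$ points. The discrepancy is zero at $x^0$ and exceeds $\delta$ at $x^e$. With $O(n\log L)$ evaluations, bisection finds two consecutive points at which it is at most $\delta$ and greater than $\delta$, respectively. The second of these, say $x$, has discrepancy in $(\delta,2\delta]$. Hence $x\in S$ by Lemma 3.3. If $x$ is farther than $\rho$ from all centres, add it to the list. This completes the round.

By Lemma 3.4, there are never more than $p=L^{O(d+m)}$ centres. In every completed round that adds no centre, Lemma 3.2 applies. By Lemma 3.1, at most $O(pn^2\log(pL))$ such rounds occur in succession. Thus Phase 1 uses $L^{O(d+m)}$ evaluations.

*Phase 2.* Suppose that an evaluated point $\bar x$ satisfies $\|\bar x-\hat y_\alpha(\bar x)\|\le r\le2\delta$. Put $r_+:=r^{11/10}$, and note that $r_+\ge32L^5r^2$. Repeatedly choose a model whose jet at $\bar x$ is $(r_+/8)$-central, and evaluate $\hat y_\alpha$ at the normalized equilibrium $x$ of this model.

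Lemma 2.2 (b), applied to the model, gives $\|x-\bar x\|\le2Lr$. The discrepancy at $x$ equals $\|x-\hat y_\alpha(x)\|$. Whenever it exceeds $r_+$, Lemma 3.2 applies with $2Lr$ and $r_+$ in place of $\rho$ and $\delta$. By Lemma 3.1, we obtain $\|x-\hat y_\alpha(x)\|\le r_+$ after $O(n^2\log(1/r))$ evaluations.

We start with $r=2\delta$ and repeat this until $r\le\varepsilon/(2L)$. Since $\log(1/r)$ grows geometrically, the total cost is $O(n^2\log(L/\varepsilon))$. Lemma 2.2 (b) completes the proof. □

## 4 A Strongly Monotone Mapping with a Hidden Zero

From now on, $h\ge2$ is an integer. A quantity is called *polynomial* if it is at most $h^{O(1)}$. All scalar parameters chosen below depend on $h$ only. We first construct a well-conditioned linear system of exponential size, and then embed it nonlinearly in a space of polynomial dimension.

Number the $K:=2^{h+1}-1$ nodes of the complete binary tree of depth $h$ in depth-first order. Thus a node $v$ is followed by the subtree of its left child $v0$, and then by that of its right child $v1$. Define $B\in\mathbb R^{K\times K}$ by

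$$(Bs)_1=s_1,\qquad(Bs)_{v0}=s_{v0}+s_{v1}-s_v,\qquad(Bs)_{v1}=s_{v0}.$$

Let $T:=2K$, and write $z\in\mathbb R^T$ as $(t_1,s_1,\dots,t_K,s_K)$. Put

$$D:=2h+1,\qquad\mu:=\frac1{4D^2},\qquad\delta:=\frac{\mu^2}8,\qquad b:=\frac\mu8e_1.$$

Let $Hz$ be the vector with $t$-part $\mu t+Bs$ and $s$-part $\mu s-B^Tt$. Then $z^THz=\mu\|z\|^2$. Each row and column of $H$ has at most four nonzero entries, all of modulus at most one. In particular, $\|H\|\le4$.

**Lemma 4.1** *Let $0\le j<T$, let $z_i=0$ for $i>j$, and put $r:=Hz-b$. Then $|r_i|\ge\delta$ for some $i\le j+1$, and at most $5h$ of the entries $r_i$ with $i>j+1$ are nonzero.*

**Proof.** Let $B_k$ be the leading $k\times k$ block of $B$. The system $B_ks=f$ is solved by $s_1=f_1$ and

$$s_{v0}=s_v+f_{v0}\ \text{ if }v0\le k<v1,\qquad s_{v0}=f_{v1},\ \ s_{v1}=s_v+f_{v0}-f_{v1}\ \text{ if }v1\le k.$$

Each node passes its value to at most one child. Hence all absolute row and column sums of $B_k^{-1}$ are at most $D$.

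For the first claim, rescale so that $b=e_1$, and suppose that $|r_i|\le\mu$ for all $i\le j+1$. Let $k=\lfloor j/2\rfloor$ and $k'=\lceil j/2\rceil$. Then $s$ vanishes beyond node $k$, and $t$ vanishes beyond node $k'$. The first $j+1$ coordinates include the $t$-part up to node $k+1$ and the $s$-part up to node $k'$. With $\eta:=\mu(1+\|t\|_\infty)$, we obtain

$$|(Bs-e_1)_v|\le\eta\ \ (v\le k+1),\qquad\|s\|_\infty\le D(1+\eta),\qquad\|t\|_\infty\le D\mu(1+\|s\|_\infty).$$

It follows that $\|t\|_\infty\le(2+\eta)/4$, and hence $\eta\le2\mu$.

Now follow the path from the root to node $k+1$. A step to a right child changes $s$ by $(Bs)_{v0}-(Bs)_{v1}$. A step to a left child changes it by $(Bs)_{v0}$, because then $v1>k+1$. Since $s_{k+1}=0$ and $|s_1-1|\le\eta$, we get $1\le D\eta<1$, a contradiction.

For the second claim, note that $B$ links a node only to itself, its parent, its children and its sibling. If a node beyond $k+1$ is linked to a node up to $k+1$, its parent lies on the path from the root to $k+1$. There are at most $2h$ such nodes, and hence at most $4h+1$ coordinates in question. □

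Next, put

$$\Lambda:=\frac{16}\mu,\qquad\tau:=\frac{\delta^2}{1600h\Lambda},\qquad\vartheta:=\frac{\tau^3}{18},\qquad\ell:=\Big\lceil\frac{20h}{\vartheta^2}\Big\rceil.$$

A matrix $U=(u_1,\dots,u_T)\in\mathbb R^{\ell\times T}$ is *admissible* if its columns are unit vectors and $|u_i^Tu_j|\le\vartheta$ for $i\ne j$.

Fix a smooth function $\beta:\mathbb R\to[0,1]$ that equals one on $[-1,1]$ and vanishes outside $(-2,2)$. Fix a smooth odd function $\sigma_0$ with $0\le\sigma_0'\le1$ that vanishes on $[-2,2]$ and has slope one on $[3,\infty)$. Then $\sigma(t):=\tau\sigma_0(t/\tau)$ satisfies $|t-\sigma(t)|\le3\tau$. For $\xi\in\mathbb R^\ell$, define

$$z_i:=\sigma(u_i^T\xi),\qquad r:=Hz-b,\qquad\omega_1:=1,\qquad\omega_i:=1-\prod_{l\ge i-1}\beta(u_l^T\xi/\tau)\quad(i\ge2),$$

and

$$\Phi_0(\xi):=\Lambda(\xi-Uz)+\sum_ir_iu_i,\qquad G(\xi):=\Lambda(\xi-Uz)+\sum_i\omega_ir_iu_i. \tag{5}$$

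Thus $G$ omits the terms of $\Phi_0$ that point far ahead in the sequence $u_1,\dots,u_T$.

**Lemma 4.2** *Let $U$ be admissible and $\xi\in\mathbb B$. Then:*

*(a) $\Phi_0$, $G$ and their derivatives up to order three have polynomial norms at $\xi$.*

*(b) $v^T\Phi_0'(\xi)v\ge\frac\mu2\|v\|^2$ for all $v$.*

*(c) If $|u_T^T\xi|\le2\tau$, then $(\Phi_0(\xi)-\frac12G(\xi))^TG(\xi)\ge\delta^2/16$.*

*(d) If $\|\xi\|\ge\frac12$, then $\xi^T\Phi_0(\xi)\ge\mu/16$ and $\xi^TG(\xi)\ge\mu/32$.*

**Proof.** Let $I:=\{i\mid|u_i^T\xi|\ge\tau\}$. The Gram matrix of any $k$ columns of $U$ has norm at most $1+k\vartheta$. Thus $k$ elements of $I$ give $k\tau^2\le1+k\vartheta$, which implies $|I|\le2/\tau^2$. Let $J$ consist of the index $1$ and all $i$ with $H_{il}\ne0$ for some $l\in I$. Then $I\subseteq J$, $|J|\le9/\tau^2$ and $|J|\vartheta\le\tau/2$.

(a) Near $\xi$, the vectors $z$ and $r$ are supported in $J$, and all factors $\beta(u_l^T\xi/\tau)$ with $l\notin I$ equal one. The claim follows from the product rule.

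(b) Let $\zeta$ be $U^Tv$ with the entries outside $J$ set to zero. Put $p_i:=\sigma'(u_i^T\xi)\zeta_i$ and $q:=\zeta-p$. Then $\zeta^Tq\ge\|q\|^2$ and $\|\zeta\|^2\le(1+\tau)\|v\|^2$. Since $Hp$ is supported in $J$,

$$\begin{aligned}v^T\Phi_0'(\xi)v&=\Lambda(\|v\|^2-\zeta^Tp)+\zeta^THp\\&\ge\Lambda(\|v\|^2-\|\zeta\|^2)+\Lambda\|q\|^2+\mu\|\zeta\|^2-4\|\zeta\|\|q\|\\&\ge\Lambda(\|v\|^2-\|\zeta\|^2)+\tfrac34\mu\|\zeta\|^2\ \ge\ (\tfrac34\mu-\Lambda\tau)\|v\|^2.\end{aligned}$$

Finally, $\Lambda\tau\le\mu/4$.

(c) We have $\|r\|_\infty\le5$. The numbers $\omega_ir_i-\Lambda z_i$ vanish outside $J$ and are bounded by $2\Lambda$. Therefore

$$|u_i^TG(\xi)-\omega_ir_i|\le3\Lambda\tau+2\Lambda|J|\vartheta\le4\Lambda\tau\quad\forall i. \tag{6}$$

Let $j$ be the last index with $z_j\ne0$, or $j=0$ if $z=0$. Then $\omega_i=1$ for $i\le j+1$. By Lemma 4.1, the sum

$$\Phi_0(\xi)-G(\xi)=\sum_{i>j+1}(1-\omega_i)r_iu_i \tag{7}$$

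has at most $5h$ nonzero terms. Together with (6), this gives $(\Phi_0-G)^TG\ge-100h\Lambda\tau=-\delta^2/16$ at $\xi$. If $|u_T^T\xi|\le2\tau$, then $j<T$. Lemma 4.1 and (6) then yield $\|G(\xi)\|\ge\delta-4\Lambda\tau\ge\delta/2$, and (c) follows.

(d) By (b) and $\|\Phi_0(0)\|=\mu/8$, we have $\xi^T\Phi_0(\xi)\ge\frac\mu2\|\xi\|^2-\frac\mu8\|\xi\|\ge\mu/16$. All indices in (7) satisfy $|u_i^T\xi|\le2\tau$. Hence $|\xi^T(\Phi_0(\xi)-G(\xi))|\le50h\tau\le\mu/32$. □

We now modify both maps so that they do not depend on $U$ outside $\mathbb B$. Let $\chi(\xi)\in[0,1]$ be a fixed smooth function of $\|\xi\|^2$ that equals one for $\|\xi\|\le\frac34$ and vanishes for $\|\xi\|\ge1$. Let $\varphi(\xi)$ be a fixed smooth, convex, nondecreasing function of $\|\xi\|^2$ that vanishes for $\|\xi\|\le\frac12$ and satisfies $\nabla\varphi(\xi)=2\xi$ for $\|\xi\|\ge\frac34$. Let $M\ge1$ be a polynomial bound for $\|(\chi\Phi_0)'\|$ over all admissible $U$. Put

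$$\Phi:=\chi\Phi_0+M\nabla\varphi,\qquad g:=\tfrac12(\chi G+M\nabla\varphi),\qquad a:=\Phi-g.$$

We call $\xi$ *blind* if $\|\xi\|>1$ or $|u_T^T\xi|<\tau$.

**Proposition 4.3** *There is a polynomial number $P\ge M$ such that, for every admissible $U$:*

*(a) On $\mathbb B$, the maps $\Phi,g$ and their derivatives up to order three are bounded by $P$. Outside $\mathbb B$, we have $\Phi(\xi)=2g(\xi)=2M\xi$.*

*(b) $\Phi$ is strongly monotone with modulus $1/P$. Its zero $\xi^*$ satisfies $\|\xi^*\|\le\frac14$, and $\|\xi-\xi^*\|>\tau$ for every blind $\xi$.*

*(c) $a(\xi)^Tg(\xi)\ge1/P$ for every blind $\xi$.*

*(d) $\xi-tg(\xi)\in\mathbb B$ for all $\xi\in\mathbb B$ and $t\in[0,1/P]$.*

**Proof.** Statement (a) follows from Lemma 4.2 (a).

(b) For $\|\xi\|\le\frac34$, Lemma 4.2 (b) gives $v^T\Phi'(\xi)v\ge\frac\mu2\|v\|^2$. For other $\xi$, the same follows from the choice of $M$. Hence $\|\xi^*\|\le2\|\Phi(0)\|/\mu=\frac14$, and so $\Phi_0(\xi^*)=0$. Lemma 4.2 (c) now forces $|u_T^T\xi^*|>2\tau$.

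(c) We have

$$a^Tg=\tfrac12\chi^2(\Phi_0-\tfrac12G)^TG+\tfrac M2\chi\,\nabla\varphi^T\Phi_0+\tfrac{M^2}4\|\nabla\varphi\|^2.$$

At a blind point, all three terms are nonnegative by Lemma 4.2. The first is at least $\delta^2/32$ if $\|\xi\|\le\frac34$, and the last is at least $\frac12$ otherwise.

(d) For $\frac12\le\|\xi\|\le1$, Lemma 4.2 (d) gives $\xi^Tg(\xi)\ge\mu/64$. So it suffices that $t\|g\|\le\frac12$ and $t\|g\|^2\le\mu/32$ on $\mathbb B$. Both hold after enlarging $P$. □

The last result of this section shows that values of $g$ do not help to leave the blind points.

**Lemma 4.4** *Suppose that a randomized procedure produces points $\xi^1,\dots,\xi^T$, each depending on $U$ only through the values of $g$ and $g'$ at the preceding points. Then there is an admissible $U$ for which all these points are blind with probability at least $1-2^{-h}$.*

**Proof.** Let $g^{[k]}$ be the map obtained by replacing $u_{k+1},\dots,u_T$ with zero. Suppose that

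$$\|\xi\|>1\qquad\text{or}\qquad|u_l^T\xi|<\tau\quad\forall l\ge k. \tag{8}$$

Then $g=g^{[k]}$ near $\xi$. Indeed, in the second case we have $z_l=0$ for $l\ge k$ and $\omega_i=0$ for $i>k$ in (5).

Draw the columns of $U$ independently and uniformly from $\{\pm\ell^{-1/2}\}^\ell$. Consider the modified run in which $g^{[k]}$ is used at the $k$th point. In this run, $\xi^k$ is independent of $u_k,\dots,u_T$.

For fixed $\xi\in\mathbb B$, Hoeffding's inequality [11] bounds the probability of $|u_l^T\xi|\ge\vartheta$ by $2e^{-\ell\vartheta^2/2}\le2e^{-10h}$. Hence, except with probability $2T^2e^{-10h}\le2^{-h}$, the matrix $U$ is admissible and every $\xi^k$ satisfies (8). In this event, the modified and the true run coincide by induction, and all points are blind. Averaging over $U$ gives the claim. □

## 5 Two Lower Bounds

We now construct games whose equilibrium is determined by $\Phi$, while their subproblems at blind points reveal only $g$. The first construction shows that the dependence on $d$ in Theorem 3.5 cannot be made polynomial.

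**Theorem 5.1** *There is an absolute constant $c$ such that the following holds for all $h\ge2$ and $\kappa:=h^c$. Let $N=2$, $m=0$ and $Y_1=Y_2=\mathbb B\subseteq\mathbb R^\ell$. Then $n\le\kappa$. For every randomized algorithm that evaluates the best response map $\hat y_0$ at no more than $2^h$ points of $X$, there is a symmetric $\kappa$-regular game on $X$ for which the output is within distance $1/\kappa$ of the Nash equilibrium with probability at most $2^{-h}$.*

**Proof.** Fix a smooth, even, convex function $\psi_0$ with $\psi_0(0)=0$ and slope one on $[1,\infty)$. Let $U$ be admissible, put $R:=2P$, and define

$$p(\xi,w):=\tfrac12\|w\|^2+\chi(w/R)\,P^{-1}\psi_0\big(P\,a(\xi)^Tw\big)+M_1R^2\varphi(w/R).$$

Here $M_1$ is a polynomial bound, for $\xi\in\mathbb B$, on the Hessian of the middle term with respect to $w$. That term is convex in $w$ for $\|w\|\le3R/4$, and elsewhere the last term has Hessian $2M_1I$. Hence $\nabla^2_{ww}p\succeq I$ for $\xi\in\mathbb B$. Moreover, $p$ is even in $w$, and it does not depend on $\xi$ if $\|w\|\ge R$.

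For a number $\varepsilon\in(0,1/P]$ to be chosen, let

$$f(\xi,y):=\Phi(\xi)^T(y-\xi)+\varepsilon\,p\Big(\xi,\frac{y-\xi}\varepsilon\Big),\qquad\theta_1(x):=f(x^2,x^1),\qquad\theta_2(x):=f(x^1,x^2).$$

With $w:=(x^2-x^1)/\varepsilon$, the pseudo-gradient is

$$F(x)=\big(\Phi(x^2)-\nabla_wp(x^2,w),\ \Phi(x^1)+\nabla_wp(x^1,w)\big).$$

It vanishes at $x^*:=(\xi^*,\xi^*)$.

To verify (R3), let $Q_i$ and $S_i$ be the Jacobians of $\nabla_wp$ with respect to $\xi$ and $w$ at $(x^i,w)$, and let $J_i:=\Phi'(x^i)$. For a direction $\bar v=(v,v+e)$, we compute

$$\begin{aligned}\bar v^TF'(x)\bar v={}&v^T(J_1+J_2+Q_1-Q_2)v+v^T(J_2-Q_2)e+e^T(J_1+Q_1)v\\&+\varepsilon^{-1}v^T(S_1-S_2)e+\varepsilon^{-1}e^TS_1e.\end{aligned}$$

The differences $Q_1-Q_2$ and $S_1-S_2$ vanish unless $\|x^1-x^2\|\le R\varepsilon$. Their norms are therefore at most $\varepsilon$ times a polynomial number. Hence there is a polynomial $P_1\ge2$, independent of $\varepsilon$, with

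$$\bar v^TF'(x)\bar v\ge(2/P-P_1\varepsilon)\|v\|^2-P_1\|v\|\|e\|+\|e\|^2/\varepsilon.$$

For $\varepsilon:=1/(PP_1^2)$, the right-hand side is at least $\|v\|^2/P+\|e\|^2\ge\|\bar v\|^2/(3P)$. Conditions (R1) and (R2) also hold with polynomial constants. So the game is $\kappa$-regular, and $n,1/\tau\le\kappa$, if $c$ is large enough.

Now let $\xi\in\mathbb B$ be blind, and put $y:=\xi-\varepsilon g(\xi)$. Proposition 4.3 gives $y\in\mathbb B$, $\|g(\xi)\|\le R/2$ and $Pa(\xi)^Tg(\xi)\ge1$. Thus

$$\nabla_yf(\xi,y)=\Phi(\xi)-g(\xi)-a(\xi)=0,$$

so $y$ is the best response to $\xi$.

Run the given algorithm, answering each query $(x^1,x^2)$ by $(x^2-\varepsilon g(x^2),\,x^1-\varepsilon g(x^1))$, and stopping it after $2^h$ queries. The blocks of the queries and the first block of the output form at most $2^{h+1}+1\le T$ points. By Lemma 4.4, for some admissible $U$ they are all blind with probability at least $1-2^{-h}$. In this event, all answers are the true best responses, and the output is farther than $\tau$ from $x^*$. □

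To obtain games with $d=1$, we have to replace the function of $a(\xi)^Tw$ by functions of fixed linear forms. The next lemma provides these forms. Let $Z:=[-1,1]^\ell$.

**Lemma 5.2** *There are polynomially many vectors $q_\nu\in\mathbb R^\ell$, numbers $\gamma\in(0,1]$ and $\lambda,R\ge1$, and smooth functions $\rho_\nu\ge0$ of $g(\xi)$, all independent of $U$, with the following properties. The numbers $1/\gamma,\lambda,R$ are polynomial, and the matrix $Q$ with rows $q_\nu^T$ satisfies*

$$Q^TQ=\lambda I,\qquad Z=\{\xi\mid\|Q\xi\|_\infty\le R\}.$$

*For every admissible $U$, there are smooth functions $c_\nu$ such that, at all blind $\xi\in Z$,*

$$a=\sum_\nu\rho_\nu c_\nu q_\nu,\qquad c_\nu\ge1,\qquad q_\nu^Tg\ge\gamma/2\ \text{ if }\ \xi\in\operatorname{supp}\rho_\nu.$$

*As functions of $\xi$, all $\rho_\nu,c_\nu$ and their derivatives up to order three are polynomially bounded on $Z$.*

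**Proof.** Let $W\ge2$ be a polynomial bound for $\|a\|$ and $\|g\|$ on $Z$. Put

$$\gamma:=\frac1{2\ell WP},\qquad\gamma_0:=\frac1{2\sqrt\ell\,WP},\qquad k_1:=\Big\lceil\frac{4W}\gamma\Big\rceil,\qquad k_0:=\Big\lceil\frac{2Wk_1}{\gamma_0}\Big\rceil+2.$$

The indices are $\nu=(s,i,j,k)$ with $s=\pm1$, $1\le i,j\le\ell$ and integers $|k|\le k_0$. Set $q_\nu:=se_i+(k/k_1)e_j$. Summation over $s$ cancels the mixed terms in $\sum q_\nu q_\nu^T$, so this sum equals $\lambda I$ with $\lambda\ge1$. For $R:=1+k_0/k_1$, we have $\|q_\nu\|_1\le R$, and every $Re_j$ occurs among the $q_\nu$. This proves the formula for $Z$.

Let $\pi$ be the convolution of $\max\{0,1-|t|\}$ with an even mollifier supported in $[-1,1]$. It is smooth, nonnegative and supported in $[-2,2]$, and

$$\sum_{k\in\mathbb Z}\pi(t-k)=1,\qquad\sum_{k\in\mathbb Z}k\,\pi(t-k)=t.$$

Define

$$p_j:=\big(1-\beta(g_j/\gamma_0)\big)\prod_{l<j}\beta(g_l/\gamma_0),\qquad r_{sij}:=\frac{\gamma-sg_i}{g_j},$$

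$$\rho_\nu:=p_j\,\pi(k_1r_{sij}-k),\qquad c_\nu:=c_{si}:=\frac{a^Tg}{2\ell\gamma}+\frac{sa_i}2.$$

Since $p_j=0$ for $|g_j|\le\gamma_0$, these functions extend smoothly to $g_j=0$ and have the required bounds.

Let $\xi\in Z$ be blind. Then $a^Tg\ge1/P$, so $c_{si}\ge W/2\ge1$. Also $\|g\|\ge1/(WP)$, so some $|g_j|$ is at least $2\gamma_0$, and hence $\sum_jp_j=1$. If $\xi\in\operatorname{supp}\rho_\nu$, then

$$|q_\nu^Tg-\gamma|=|g_j|\,|k/k_1-r_{sij}|\le2W/k_1\le\gamma/2.$$

Finally, $p_j\ne0$ implies $|k_1r_{sij}|\le k_0-2$. Summing first over $k$, we get

$$\sum_\nu\rho_\nu c_\nu q_\nu=\sum_jp_j\sum_{s,i}c_{si}(se_i+r_{sij}e_j)=a,$$

because $\sum_{s,i}c_{si}se_i=a$ and $\sum_{s,i}c_{si}(\gamma-sg_i)=0$. □

We can now show that the dependence on $m$ cannot be made polynomial either, even with the additional information used by the optimization reformulations.

**Theorem 5.3** *There is an absolute constant $c$ such that the following holds for all $h\ge2$ and $\kappa:=h^c$. There is a set $X=\{x\in[-R,R]^n\mid Ax=0\}$ with $N=n\le\kappa$ and $d=1$ that has this property. Suppose that a randomized algorithm chooses at most $2^h$ points $x\in X$ and receives, at each of them,*

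$$\hat y_\alpha(x),\quad\hat V_\alpha(x),\quad\nabla\hat V_\alpha(x)\qquad\text{for all }\alpha\in[0,1].$$

*Then there is a $\kappa$-regular game on $X$ for which its output is within distance $1/\kappa$ of the normalized equilibrium with probability at most $2^{-h}$.*

**Proof.** For each index $\nu$ of Lemma 5.2, we introduce two players with scalar variables $x'_\nu$ and $x''_\nu$. Let

$$X:=\{(x',x'')=(Q\xi,Q\xi)\mid\xi\in Z\}.$$

This is the intersection of $[-R,R]^n$ with a subspace. Describing the subspace by a matrix $A$ with orthonormal rows gives (R1) with polynomial constants.

With $\psi_0$ as in the previous proof, let $\psi(t):=t+\frac\gamma8\psi_0(8t/\gamma)$. This function is convex, satisfies $\psi(0)=0$ and $\psi'(0)=1$, and equals a constant $\psi_-$ for $t\le-\gamma/8$. Put $\varepsilon:=1/(\lambda P)$ and $\tilde g:=\Phi-\sum_\nu\rho_\nu c_\nu q_\nu$. Define

$$f_\nu(\xi,t):=\frac1\lambda\Big(t\,q_\nu^T\tilde g(\xi)+\frac{t^2}{2\varepsilon}\Big)+\varepsilon\rho_\nu(\xi)\,\psi\Big(\frac{c_\nu(\xi)\,t}\varepsilon\Big).$$

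The two players with index $\nu$ have the payoffs

$$\theta'_\nu(x):=f_\nu(Q^Tx''/\lambda,\ x'_\nu-x''_\nu),\qquad\theta''_\nu(x):=f_\nu(Q^Tx'/\lambda,\ x''_\nu-x'_\nu).$$

Each player's own variable enters only through the second argument, and $\partial_t^2f_\nu\ge P$. By Lemma 5.2, condition (R2) holds with polynomial constants.

At $x=(Q\xi,Q\xi)\in X$, both halves of $F(x)$ equal $(\partial_tf_\nu(\xi,0))_\nu$, and

$$\sum_\nu\partial_tf_\nu(\xi,0)\,q_\nu=\Phi(\xi).$$

Hence $F$ is strongly monotone on $X$ with modulus $1/(\lambda P)$, and $x^*=(Q\xi^*,Q\xi^*)$. For large $c$, the game is $\kappa$-regular and $n,1/\tau\le\kappa$.

Let $\xi\in Z$ be blind, so that $\tilde g(\xi)=g(\xi)$, and let $\alpha\in[0,1]$. Write $y=x+(Qv,Qv)$. Then (2) amounts to minimizing

$$g^Tv+\frac12\Big(\frac1\varepsilon+\alpha\lambda\Big)\|v\|^2+\varepsilon\sum_\nu\rho_\nu\,\psi\big(c_\nu q_\nu^Tv/\varepsilon\big)\quad\text{s.t.}\quad\xi+v\in Z. \tag{9}$$

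Consider $v_\alpha:=-\varepsilon g(\xi)/(1+\alpha\lambda\varepsilon)$. It is feasible by Proposition 4.3 (a) and (d). Since $\alpha\lambda\varepsilon\le1$, Lemma 5.2 gives $c_\nu q_\nu^Tv_\alpha/\varepsilon\le-\gamma/4$ whenever $\xi\in\operatorname{supp}\rho_\nu$. The last sum in (9) is therefore constant near $v_\alpha$, and $v_\alpha$ is the minimizer. Thus $\hat y_\alpha(x)$ can be computed from $x$ and $g(\xi)$.

The same inequalities show that, near $(\xi,q_\nu^Tv_\alpha)$ in $Z\times\mathbb R$,

$$f_\nu(\cdot,t)=\frac1\lambda\Big(t\,q_\nu^Tg+\frac{t^2}{2\varepsilon}\Big)+\varepsilon\psi_-\rho_\nu.$$

Hence the value and the gradient of $f_\nu$ at this point can be computed from $g(\xi)$ and $g'(\xi)$. Furthermore, $f_\nu(\cdot,0)\equiv0$ implies

$$\theta'_\nu(x)=\theta''_\nu(x)=0,\qquad\nabla\theta'_\nu(x)+\nabla\theta''_\nu(x)=0.$$

By Danskin's theorem, $\nabla\hat V_\alpha(x)$ is the $x$-gradient of the objective in (2) at $y=\hat y_\alpha(x)$, cf. [8, Theorem 3.5 and Remark 3.9]. Consequently, $\hat V_\alpha(x)$ and $\nabla\hat V_\alpha(x)$ are given by formulas in $x$, $g(\xi)$ and $g'(\xi)$ that do not involve $U$.

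Run the algorithm with the answers given by these formulas, stopping it after $2^h$ queries. Apply Lemma 4.4 to the points $Q^Tx'/\lambda$ belonging to its queries and its output. For some admissible $U$, all of them are blind with probability at least $1-2^{-h}$. In this event, the answers are correct, and the output satisfies

$$\|x-x^*\|\ge\sqrt\lambda\,\|Q^Tx'/\lambda-\xi^*\|>\tau.\qquad\square$$

**Remark 5.4** Theorem 5.3 covers the relaxation method with any stepsize rule based on these data. It also covers every first-order method for $\hat V_\alpha$ or $\hat V_\alpha-\hat V_\beta$, with $\alpha,\beta\in[0,1]$, that evaluates them only on $X$. Multiplying the payoffs by $\bar\alpha\ge1$ extends the result to parameters in $[0,\bar\alpha]$, for games that are $\bar\alpha\kappa$-regular. The theorem concerns the normalized equilibrium, which is the point these methods are designed to find. Every feasible point of these games is a generalized Nash equilibrium in the wider sense, because no player can move alone.

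## 6 Final Remarks

For smooth, strongly monotone games, polynomially many Nikaido-Isoda subproblems locate the normalized equilibrium if the number of variables per player and the number of linear joint constraints are bounded. If either number is unrestricted, no algorithm working at feasible points has this property for all $\alpha\in[0,1]$. A polynomial guarantee then requires an additional hypothesis on the game or additional information about it.

Three limitations remain. First, Theorem 3.5 counts evaluations only, and we give no polynomial bound for the work between them. Second, the lower bounds do not cover evaluations outside $X$, which the unconstrained method of [8] may use, and Theorem 5.1 concerns unregularized best responses only. Third, we have not optimized the constant $c$, so the exact growth of the complexity in $d$ and $m$ is left open.
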